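# A short proof of global convergence of the Block Inexact-Newton method for reducible nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krejić and Martínez introduced a backtracking Block Inexact-Newton method for block lower triangular systems $F(x)=0$. For $F$ continuously differentiable with nonsingular Jacobian, they proved that the limit points of a bounded sequence of iterates are solutions. We obtain this theorem, under the same assumption on $F$, from one explicit inequality for the residual at a trial point. The inequality shows that an iteration starting in a given ball finishes and reduces $\|F\|$ by a fixed factor. No limiting directions, merit-function gradients or arguments by contradiction are needed. The same inequality shows that a sequence of iterates having a limit point converges to it $r$-linearly, and superlinearly if the forcing parameters tend to zero.

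**Keywords.** Reducible nonlinear systems, Inexact-Newton methods, backtracking, global convergence. AMS: 65H10

## 1 Introduction

Let $F:\mathbb{R}^n\to\mathbb{R}^n$. The system

$$F(x)=0 \tag{1}$$

is called reducible when unknowns and equations can be grouped so that it reads

$$F_i(x_1,\dots,x_i)=0,\qquad i=1,\dots,m,$$

where $x_i$ and the values of $F_i$ belong to $\mathbb{R}^{n_i}$, and $n_1+\dots+n_m=n$. Dennis, Martínez and Zhang [3] studied Newton-like methods that sweep through the blocks, using each updated block at once. Krejić and Martínez [6] allowed the linear system of each block to be solved approximately, in the sense of Dembo, Eisenstat and Steihaug [2], and gave a globalized algorithm, called GBIN. Their main result [6, Theorem 3] says that, if $F'$ is continuous and nonsingular everywhere, every limit point of a bounded GBIN sequence solves (1).

The difficulty is that GBIN may recompute its direction whenever the steplength is reduced, so the trial points need not lie on a line. The proof in [6], which is the only one known to us, has three stages. First, the directions are shown to be bounded. Second, finite termination of the backtracking is proved by contradiction, extracting a limiting direction and differentiating $\frac12\|F\|^2$ along it. Third, the theorem is split into two cases according to the behavior of the steplengths, and in the harder case the limiting argument is repeated along nested subsequences of iterates.

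Here we estimate the residual at a trial point directly, with errors *proportional to the current residual*. The size of the residual then cancels from the acceptance test, so one threshold for the steplength serves a whole ball, however close the iterate is to a solution. Termination and convergence both follow from this threshold, and the two limiting arguments and the case distinction disappear.

For a single block, this way of reasoning is classical. Residual estimates of the same kind appear in Bank and Rose [1], and Kelley [5, Chapter 8] bases the analysis of the Newton–Armijo method on a lower bound for the steplengths, assuming a Lipschitz Jacobian. Eisenstat and Walker [4] treat Inexact-Newton backtracking for continuously differentiable $F$; as observed in [6], their arguments apply to a variant of GBIN whose direction stays fixed during the search. Our contribution is a blockwise estimate that covers every choice permitted in GBIN. Its proof begins with the induction of [6, Lemma 4], modified to keep track of the factor $\|F(x)\|$. No result of these papers is assumed.

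Section 2 states the algorithm. Section 3 contains the whole proof of the global convergence theorem. Section 4, which is not needed for that proof, derives convergence rates and some extensions. Conclusions are in Section 5.

## 2 Global Block Inexact-Newton method

We write $|\cdot|$ for the Euclidean norm of a block and $\|\cdot\|$ for that of $\mathbb{R}^n$, with the same symbols for the subordinate matrix norms. We regard $F_i$ as a function on $\mathbb{R}^n$ that does not depend on $x_{i+1},\dots,x_m$. Its full Jacobian is $F_i'$, and its Jacobian with respect to $x_i$ is the square matrix $J_i$. The only assumption is (A5) of [6]:

**(A)** $F$ is continuously differentiable on $\mathbb{R}^n$, and $F'(x)$ is nonsingular for every $x$.

Since $\det F'=\prod_i\det J_i$, each $J_i^{-1}$ exists and is continuous.

For a direction $d=(d_1,\dots,d_m)$ we put

$$p_0=0,\qquad p_i=(d_1,\dots,d_i,0,\dots,0)\in\mathbb{R}^n .$$

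In this notation the algorithm of [6] is the following.

**Algorithm GBIN**

Fix $\sigma\in(0,1)$, $0<\theta_1<\theta_2<1$ and $\eta\in[0,1)$. Let $x=x^k$ be the current iterate, and stop if $F(x)=0$. Otherwise take $\eta_k\in[0,\eta]$ and proceed as follows.

**Step 1.** Start with $\alpha=1$.

**Step 2.** Take any $\delta\in(0,\alpha]$. For $i=1,\dots,m$ in turn, let

$$y_i=x+\alpha p_{i-1},\qquad z_i=x+\delta p_{i-1},\qquad w_i\in\{x,y_i\},$$

and take any $d_i$ whose linear residual

$$r_i=J_i(w_i)d_i+F_i(x)+\frac{F_i(z_i)-F_i(x)}{\delta} \tag{2}$$

satisfies $|r_i|\le\eta_k|F_i(w_i)|$.

**Step 3.** If

$$\|F(x+\alpha d)\|\le\Big(1-\frac{\sigma(1-\eta_k^2)\alpha}{2}\Big)\|F(x)\|, \tag{3}$$

put $\alpha_k=\alpha$ and $x^{k+1}=x+\alpha d$. If not, replace $\alpha$ by any number in $[\theta_1\alpha,\theta_2\alpha]$ and return to Step 2.

One execution of Step 2 will be called a *trial*. A trial can always be carried out, because $J_i(w_i)$ is nonsingular and so $r_i=0$ can be achieved.

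## 3 Global convergence

Let $K$ be a closed ball, and let $B$ be the concentric closed ball whose radius is larger by $1$. Let $M\ge1$ be an upper bound on $B$ for $\|F\|$, $\|F'\|$ and all the $|J_i^{-1}|$. Define

$$C=(1+2M^2)^m,\qquad \omega(t)=\max\{\|F'(u)-F'(v)\| : u,v\in B,\ \|u-v\|\le t\}.$$

The function $\omega$ is nondecreasing and, by uniform continuity, $\omega(t)\to0$ as $t\to0$.

The following lemma says that a short trial reduces the residual almost as much as it would for a linear system.

**Lemma 1** *Assume* (A). *Let $x\in K$ and $f=\|F(x)\|$. Every trial at $x$ with $C\alpha f\le1$ satisfies $\|d\|\le Cf$ and*

$$\|F(x+\alpha d)\|\le\big[1-\alpha(1-\eta_k)+\alpha E\big]f,\qquad\text{where}\quad E=mC\big[M\alpha\eta_k+2\omega(C\alpha f)\big]. \tag{4}$$

*Proof.* We first check that $f+\|p_i\|\le(1+2M^2)^if$ for $i=0,\dots,m$. This is trivial for $i=0$. If it holds for $i-1$, then $\alpha\|p_{i-1}\|\le C\alpha f\le1$, so $z_i,w_i\in B$. Since $F_i$ is $M$-Lipschitz on $B$,

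$$|F_i(z_i)-F_i(x)|\le M\delta\|p_{i-1}\|,\qquad |r_i|\le\eta_k\big(|F_i(x)|+M\alpha\|p_{i-1}\|\big). \tag{5}$$

Solving (2) for $d_i$ gives $|d_i|\le M(2f+2M\|p_{i-1}\|)\le2M^2(f+\|p_{i-1}\|)$. As $\|p_i\|\le\|p_{i-1}\|+|d_i|$, the induction is complete. In particular, $\|d\|\le Cf$.

Next, $F_i(x+\alpha d)=F_i(x+\alpha p_i)$, so (2) can be rewritten as the identity

$$F_i(x+\alpha d)=(1-\alpha)F_i(x)+\alpha(r_i+a_i+b_i), \tag{6}$$

where

$$a_i=\frac{F_i(x+\alpha p_i)-F_i(y_i)}{\alpha}-J_i(w_i)d_i=\int_0^1\big[J_i\big(y_i+t\alpha(p_i-p_{i-1})\big)-J_i(w_i)\big]d_i\,dt,$$

$$b_i=\frac{F_i(y_i)-F_i(x)}{\alpha}-\frac{F_i(z_i)-F_i(x)}{\delta}=\int_0^1\big[F_i'(x+t\alpha p_{i-1})-F_i'(x+t\delta p_{i-1})\big]p_{i-1}\,dt.$$

In each integrand the two arguments lie in $B$ and are at most $\alpha\|d\|\le C\alpha f$ apart. Hence $|a_i|$ and $|b_i|$ are at most $\omega(C\alpha f)\,Cf$. By (5) and (6),

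$$|F_i(x+\alpha d)|\le(1-\alpha+\alpha\eta_k)|F_i(x)|+\frac{\alpha Ef}{m},\qquad i=1,\dots,m.$$

The triangle inequality in $\mathbb{R}^m$ now gives (4). $\square$

We can now prove the main result. It contains Theorem 3 of [6], together with the fact that the algorithm is well defined [6, Lemma 5].

**Theorem 1** *Assume* (A).

*(a) For every closed ball $K$ there is $q\in(0,1)$ such that any iteration of GBIN starting at $x^k\in K$ finishes after finitely many trials, with $\|F(x^{k+1})\|\le q\|F(x^k)\|$.*

*(b) Every limit point of an infinite sequence generated by GBIN is a solution of (1), whether or not the sequence is bounded.*

*Proof.* (a) Choose $\bar\alpha\in(0,1/(CM)]$ so small that

$$mC\big[M\bar\alpha+2\omega(CM\bar\alpha)\big]\le(1-\sigma)(1-\eta).$$

Since $f=\|F(x^k)\|\le M$, Lemma 1 applies to every trial with $\alpha\le\bar\alpha$, and $E\le(1-\sigma)(1-\eta_k)$. For such a trial,

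$$\|F(x^k+\alpha d)\|\le\big[1-\sigma(1-\eta_k)\alpha\big]f .$$

This implies (3), because $1-\eta_k\ge(1-\eta_k^2)/2$. So only steplengths greater than $\bar\alpha$ can be rejected. Each rejection multiplies $\alpha$ by a factor in $[\theta_1,\theta_2]$, so the iteration finishes with $\alpha_k\ge\theta_1\bar\alpha$. By (3), we may take $q=1-\sigma(1-\eta^2)\theta_1\bar\alpha/2$.

(b) Let $x^*$ be a limit point, and let $K$ be the closed unit ball centered at $x^*$. The numbers $\|F(x^k)\|$ decrease by (3). By (a), they are reduced by a factor $q$ or better for the infinitely many $k$ with $x^k\in K$. Therefore $\|F(x^k)\|\to0$, and $F(x^*)=0$ by continuity. $\square$

## 4 Rate of convergence

Lemma 1 also describes the final phase of the iteration. The next theorem gives the superlinear convergence of [6, Theorem 4] without a Lipschitz condition on the $J_i$ and without restrictions on $\delta$ and $w_i$. The argument that keeps the iterates near their limit point is of the type used in [4].

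**Theorem 2** *Assume* (A), *and let $x^*$ be a limit point of an infinite sequence $\{x^k\}$ generated by GBIN. Then $x^k\to x^*$ $r$-linearly. If, in addition, $\eta_k\to0$, then $\alpha_k=1$ for all large $k$ and the convergence is $q$-superlinear.*

*Proof.* Let $K$ be the closed unit ball centered at $x^*$, and put $f_k=\|F(x^k)\|$ and $c=C/(1-q)$. Since $f_k\to0$, there is an index $l$ with $\|x^l-x^*\|+cf_l\le1$. For $k\ge l$ we have $Cf_k\le1$. If also $x^k\in K$, then Lemma 1 applies to every trial at $x^k$, and with Theorem 1(a) it gives

$$\|x^{k+1}-x^k\|\le Cf_k\le c(f_k-f_{k+1}). \tag{7}$$

By induction, $\|x^k-x^*\|+cf_k\le1$ for all $k\ge l$. Thus $x^k\in K$ and (7) holds for all these $k$. Summing (7), we get $\|x^j-x^k\|\le cf_k$ for $j>k\ge l$. Letting $x^j$ approach $x^*$ yields

$$\|x^k-x^*\|\le cf_k\le c\,q^{k-l}f_l, \tag{8}$$

which is $r$-linear convergence.

Suppose now that $\eta_k\to0$. By (4), the trial with $\alpha=1$ at iteration $k\ge l$ satisfies

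$$\|F(x^k+d)\|\le\tau_kf_k,\qquad \tau_k=\eta_k+mC\big[M\eta_k+2\omega(Cf_k)\big]\to0 .$$

It passes the test (3) as soon as $\tau_k\le1/2$. From then on, by (8) and $F(x^*)=0$,

$$\|x^{k+1}-x^*\|\le c\tau_kf_k\le cM\tau_k\|x^k-x^*\|.\qquad\square$$

**Remarks.**

1. Except to guarantee that trials can be carried out, (A) was used only on $B$. Since GBIN is invariant under rescaling of $x$, the ball $B$ around $x^*$ can be taken as small as desired. So, for a given infinite sequence with limit point $x^*$, the equality $F(x^*)=0$ and Theorem 2 require (A) only near $x^*$, as in [6, Theorem 4].

2. If $\delta=\alpha$ is always chosen, then $b_i=0$ and the off-diagonal derivatives are never used. For this version of GBIN, both theorems hold when $F$ is locally Lipschitz and the $J_i$ exist and are continuous and nonsingular everywhere. In the proofs, let $M$ bound a Lipschitz constant of $F$ on $B$ instead of $\|F'\|$, and let $\omega$ be a common modulus of continuity of the $J_i$ on $B$.

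3. It is suggested in [6] that the global theory should extend to arbitrary norms. Our proofs hold unchanged for arbitrary block norms and $\|x\|=N(|x_1|,\dots,|x_m|)$, where $N$ is a monotone norm on $\mathbb{R}^m$ that equals $1$ on the coordinate vectors. Some such compatibility with the blocks is needed. Take $m=n=2$, $F(x)=x$, $x^k=(1,1)$ and $\eta_k=1/2$, and use $\|v\|=|v_1|+2|v_1-v_2|$ in (3). The direction $d=(-1/2,-3/2)$ is admissible in every trial, but $\|F(x^k+\alpha d)\|=1+3\alpha/2>\|F(x^k)\|$, so it is never accepted.

## 5 Conclusions

The global theory of GBIN rests on the identity (6). Its two error terms measure the variation of the Jacobian along the step, and they are uniformly small relative to $\|F(x)\|$ when the step is short. It is therefore irrelevant how the directions of successive trials are related to each other, which is why no limit of directions has to be taken.

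The constant $C$ grows exponentially with the number of blocks, so the factor $q$ is not meant as a practical estimate. Nothing above uses more than one Inexact-Newton step per block. The globalization of strategies that take several steps on each block, a question raised in [6], is not addressed here.
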